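# Lagrangian-Dual Functions with Mixed Constraints and Semismoothness of the Moreau–Yosida Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient $g$ of the Moreau–Yosida regularization of the Lagrangian-dual function of a convex program with $C^2$ data. Suppose that the Hessian of each data function has a constant kernel, that the constant rank constraint qualification holds, and that the augmented Lagrangian subproblems are solvable. We prove that $g$ is semismooth, and that it is strongly semismooth if the Hessians are locally Lipschitz. The kernel condition admits every mixture of affine functions, convex quadratics, and functions with positive definite Hessians, and a weaker local form of it suffices. Neither a second-order sufficient condition nor uniqueness of primal solutions is assumed. Under these hypotheses, the result settles the case of mixed constraints left open by Meng, Zhao, Goh, and De Souza. Examples show that $g$ need not be piecewise smooth in this case, that the kernel condition cannot be replaced by strict convexity, and that the rank condition cannot be replaced by Slater's condition.

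**Key words.** Lagrangian dual, Moreau–Yosida regularization, strong semismoothness, constant rank constraint qualification, generalized Newton method

**AMS subject classifications.** 90C25, 90C31, 49J52, 65K10

## 1. Introduction

We are concerned with the convex program

$$
\min\ f(x)\quad\text{s.t.}\quad Ax=a,\qquad x\in\mathcal F:=\{x\in\mathbb R^n: f_i(x)\le 0,\ i\in\hat I\},
\tag{1}
$$

where $\hat I=\{1,\dots,\theta\}$, $A\in\mathbb R^{m\times n}$, $\mathcal F\neq\emptyset$, and the functions $f_0:=f,f_1,\dots,f_\theta$ are convex and $C^2$ on $\mathbb R^n$. Dualizing the equality constraint gives the Lagrangian-dual function

$$
\varphi(v)=\sup\{-f(x)+v^T(Ax-a): x\in\mathcal F\}.
\tag{2}
$$

Let $M$ be symmetric positive definite. When $\varphi$ is proper, its Moreau–Yosida regularization

$$
\eta(v)=\min_{w\in\mathbb R^m}\Big\{\varphi(w)+\tfrac12\|w-v\|_M^2\Big\}
\tag{3}
$$

has the same minimizers as $\varphi$. Its gradient is the Lipschitz mapping $g(v)=M(v-p(v))$, where $p(v)$ is the minimizer in (3). The local speed of Newton's method for $g(v)=0$ depends on finer properties of $g$. At a regular solution, semismoothness gives superlinear convergence and strong semismoothness gives quadratic convergence [10, 19].

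Meng, Zhao, Goh, and De Souza [17, Proposition 5] treated a linear objective. They proved that $g$ is piecewise smooth, hence semismooth, in two cases: all constraints are affine, or all constraints have positive definite Hessians and the active gradients are linearly independent. They obtained the same conclusion for an objective with a positive definite Hessian, under linear independence and boundedness of $\mathcal F$ [17, Proposition 9]. They left open whether $g$ is semismooth when affine and strictly convex constraints occur together.

The proofs in [17] rest on the theory of Mifflin, Qi, and Sun [18] for piecewise $C^2$ functions, and Meng [16] continued the study of piecewise smoothness of $\eta$. Piecewise smoothness also follows from the sensitivity theorem of Ralph and Dempe [20], which requires a strong second-order sufficient condition in addition to constraint qualifications. With mixed constraints, that condition can fail when the multipliers of all curved constraints vanish. We will see that piecewise smoothness itself can then fail.

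A different source of semismoothness is the theorem of Bolte, Daniilidis, and Lewis [3] on tame mappings. It applies, for instance, to polynomial data, but not to general $C^2$ or $C^\infty$ data, and it does not give strong semismoothness. Indeed, Chen, Ma, and Sun [5] showed that projections onto sets representable by linear matrix inequalities can violate any prescribed order of semismoothness.

In this paper we estimate the Newton remainder of $g$ directly. We assume that the augmented Lagrangian subproblem is solvable and that the constant rank constraint qualification (CRCQ) holds. We also assume that certain directions in which a data function has no curvature at a solution remain without curvature nearby. This last condition holds whenever each $\nabla^2f_i$ has a constant kernel. It also holds under the strong second-order sufficient condition. Under these assumptions we prove that $g$ is semismooth, and that it is semismooth of order $\rho$ if the Hessians are Hölder continuous with exponent $\rho\in(0,1]$.

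In particular, the question of [17] has a positive answer for affine constraints mixed with constraints having positive definite Hessians, given solvability and the linear independence condition used there. The result also covers constraints that are curved in only one block of variables. Such constraints arise in the separable problems that motivate (2), and their Hessians are never positive definite on $\mathbb R^n$. If strict convexity is understood in the ordinary sense, the answer to the question is negative, even for one $C^\infty$ constraint. Our example for this adapts Kiselman's observation on shadows of convex bodies [14].

Section 2 collects the tools. Section 3 studies the stability of Karush–Kuhn–Tucker (KKT) pairs of the subproblem. Section 4 proves the main result and applies it to Newton's method. Section 5 contains the examples, and section 6 concludes.

## 2. Preliminaries

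We write $\partial G$ for Clarke's generalized Jacobian and use the following standard form of the definition of semismoothness; see [9, 19].

**Definition 1.** A locally Lipschitz mapping $G$ is *semismooth* at $\bar v$ if it is directionally differentiable at $\bar v$ and

$$
\sup_{V\in\partial G(v)}\|G(v)-G(\bar v)-V(v-\bar v)\|=o(\|v-\bar v\|)\qquad(v\to\bar v).
$$

It is *semismooth of order* $\rho\in(0,1]$ if, in addition, the left side is $O(\|v-\bar v\|^{1+\rho})$. For $\rho=1$ it is called *strongly semismooth*.

For $x\in\mathcal F$, put $I(x)=\{i\in\hat I:f_i(x)=0\}$.

**Definition 2.** The *CRCQ* holds at $\bar x\in\mathcal F$ if, for every $J\subseteq I(\bar x)$, the rank of $\{\nabla f_i(x)\}_{i\in J}$ is constant for $x$ near $\bar x$.

The CRCQ holds if the active constraints are affine or have linearly independent gradients. If it holds at $\bar x$, it holds at all nearby points of $\mathcal F$. We use four known facts.

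**Proposition 1.**

(i) *(Janin [13].) A local minimizer of a $C^1$ function over $\mathcal F$ at which the CRCQ holds has a Lagrange multiplier.*

(ii) *(Hoffman [12].) The distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system at that point. The constant depends only on the coefficient matrix.*

(iii) *([7, section 3.1].) Two Lipschitz mappings on $\mathbb R^m$ have the same derivative almost everywhere on the set where they agree.*

(iv) *(Warga [23]; Fabian and Preiss [8].) Let $G$ be locally Lipschitz, and let $E$ be a null set containing its points of nondifferentiability. Then $\partial G(v)$ is the convex hull of all limits of $\nabla G(v^j)$ with $v^j\to v$ and $v^j\notin E$.*

Let $X(v)$ denote the solution set of the convex subproblem

$$
\min_{x\in\mathcal F}\ \Psi(x,v):=f(x)-v^T(Ax-a)+\tfrac12\|Ax-a\|^2_{M^{-1}}.
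\tag{$P_v$}
$$

Part (i) of the next lemma is the classical relation between augmented Lagrangians and proximal points [22].

**Lemma 1.** (i) *If $x\in X(v)$, then $\varphi$ is proper, $g(v)=Ax-a$, and $p(v)=v-M^{-1}(Ax-a)$.*

(ii) *The set $X(v)$ is nonempty for every $v$ in each of the following cases:*

- *for some $w$, the set of maximizers defining $\varphi(w)$ is nonempty and bounded (for example, $\mathcal F$ is bounded);*
- *$\varphi$ is proper and $f_0,\dots,f_\theta$ are polynomials of degree at most two.*

*Proof.* (i) Put $y=Ax-a$ and $w=v-M^{-1}y$. The optimality of $x$ means that $(\nabla f(x)-A^Tw)^T(x'-x)\ge0$ for all $x'\in\mathcal F$. Thus $x$ attains the supremum defining $\varphi(w)$, and $M(v-w)=y\in\partial\varphi(w)$. This inclusion characterizes $w=p(v)$.

(ii) With $y=Ax-a$, write

$$
\Psi(x,v)=\big[f(x)-w^Ty\big]+\big[\tfrac12\|y\|_{M^{-1}}^2-(v-w)^Ty\big].
$$

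The second bracket is bounded below. In the first case, the first bracket has bounded level sets on $\mathcal F$, and hence so does $\Psi(\cdot,v)$. In the second case, take $w\in\operatorname{dom}\varphi$. Then $\Psi(\cdot,v)$ is bounded below on $\mathcal F$, and a convex quadratic function that is bounded below under convex quadratic constraints attains its infimum [15]. ∎

We set $\lambda_0=1$ throughout and write

$$
L(x,\lambda)=\sum_{i=0}^\theta\lambda_if_i(x),\qquad H(x,\lambda)=\nabla^2_{xx}L(x,\lambda),\qquad \operatorname{supp}\lambda=\{i\in\hat I:\lambda_i>0\}.
$$

A *KKT pair* of $(P_v)$ consists of $x\in\mathcal F$ and a multiplier $\lambda\ge0$ such that $\operatorname{supp}\lambda\subseteq I(x)$ and

$$
\nabla_xL(x,\lambda)=A^T\big(v-M^{-1}(Ax-a)\big).
\tag{4}
$$

In this case $x\in X(v)$, and the right side of (4) equals $A^Tp(v)$. We call the pair, or its multiplier, *basic* if the gradients $\nabla f_i(x)$, $i\in\operatorname{supp}\lambda$, are linearly independent. A point has only finitely many basic multipliers. By Carathéodory's theorem, it has one whenever it has a multiplier.

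Let $(x,\lambda)$ be a basic KKT pair, with $J=\operatorname{supp}\lambda$ and $H=H(x,\lambda)$. For $h\in\mathbb R^m$, consider

$$
\min_e\Big\{\tfrac12e^THe+\tfrac12\|Ae\|_{M^{-1}}^2-h^TAe:\ \nabla f_i(x)^Te=0,\ i\in J\Big\}.
\tag{5}
$$

This convex quadratic program is bounded below, so it has a solution. All solutions $e$ have the same image $Ae=V(x,\lambda)h$, where

$$
V(x,\lambda)=AT\big(T^T(H+A^TM^{-1}A)T\big)^\dagger T^TA^T
$$

and the columns of $T$ span the feasible subspace of (5). The symmetric matrix $V(x,\lambda)$ is a nonlinear counterpart of the Han–Sun Jacobian for polyhedral projections [11]; see [6] for recent work on the latter.

The optimality conditions of (5) are

$$
He+\sum_{i\in J}\mu_i\nabla f_i(x)=A^T(h-M^{-1}Ae),\qquad \nabla f_i(x)^Te=0\quad(i\in J).
\tag{6}
$$

Multiplying by $e$ gives $e^THe+\|Ae\|^2_{M^{-1}}=h^TAe$, and therefore

$$
e^THe+\|Ae\|_{M^{-1}}^2\le\|h\|_M^2.
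\tag{7}
$$

## 3. Stability of KKT pairs

Fix $\bar v\in\mathbb R^m$ and $\bar x\in X(\bar v)$. For a basic multiplier $\bar\lambda$ of $\bar x$, define the subspaces

$$
\begin{aligned}
N&=\{e: Ae=0,\ H(\bar x,\bar\lambda)e=0,\ \nabla f_i(\bar x)^Te=0\ \ (i\in\operatorname{supp}\bar\lambda)\},\\
N_i&=N\cap\ker\nabla^2f_i(\bar x),\qquad i\in\{0\}\cup I(\bar x).
\end{aligned}
$$

Since the Hessians are positive semidefinite, $N_i=N$ for $i\in\{0\}\cup\operatorname{supp}\bar\lambda$. Let $P_i$ be the orthogonal projector onto $N_i^\perp$. The following two assumptions are in force in this section and in section 4.1.

**Assumption 1.** The CRCQ holds at $\bar x$.

**Assumption 2.** There is an open ball $\mathcal B$ centered at $\bar x$ such that, for every basic multiplier of $\bar x$ and every $i\in\{0\}\cup I(\bar x)$,

$$
N_i\subseteq\ker\nabla^2f_i(x)\qquad\text{for all }x\in\mathcal B.
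$$

*Remark 1.* We say that $f_i$ has *constant Hessian kernel* if $\ker\nabla^2f_i(x)$ does not depend on $x$. Assumption 2 holds if all data functions have this property. Examples are affine functions, convex quadratics, and all functions $\phi(Bx)+b^Tx$ with $\nabla^2\phi$ positive definite. The class is a second-order version of Rockafellar's faithfully convex functions [21].

Assumption 2 also holds, for arbitrary convex $C^2$ data, if $N=\{0\}$ for every basic multiplier. This is the strong second-order sufficient condition for $(P_{\bar v})$ at these multipliers, and it is automatic when $\nabla^2f(\bar x)$ is positive definite.

Integrating along segments in $\mathcal B$, we obtain from Assumption 2 that, for $x,x'\in\mathcal B$,

$$
\nabla f_i(x)-\nabla f_i(\bar x)\in N_i^\perp,\qquad\text{and}\qquad \nabla f_i(x)=\nabla f_i(x')\ \text{ if }x-x'\in N_i.
\tag{8}
$$

Differentiating the second relation shows that $\nabla^2f_i(x)=\nabla^2f_i(x')$ if $x-x'\in N_i$. If moreover $\nabla f_i(\bar x)^T(x-x')=0$, the first relation gives $f_i(x)=f_i(x')$.

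**Definition 3.** A sequence $(v^k,x^k,\lambda^k)$ is *admissible* if $\bar v\ne v^k\to\bar v$ and $x^k\to\bar x$, each $(x^k,\lambda^k)$ is a basic KKT pair of $(P_{v^k})$, and $J=\operatorname{supp}\lambda^k$ does not depend on $k$.

**Lemma 2.** *Suppose that $\bar x\in\operatorname{ri}X(\bar v)$. Then every sequence $v^k\to\bar v$ with $v^k\ne\bar v$ has a subsequence that can be completed to an admissible sequence.*

*Proof.* Let $S$ be the subspace parallel to the affine hull of $X(\bar v)$. By Lemma 1, $Ax$ is constant on $X(\bar v)$, and hence so is $f_0$. For $i\in I(\bar x)$, the convex function $f_i$ attains its maximum over $X(\bar v)$ at a relative interior point, so it is constant there too. Consequently,

$$
Ae=0,\qquad\nabla f_i(\bar x)^Te=0,\qquad\nabla^2f_i(\bar x)e=0\qquad(e\in S,\ i\in\{0\}\cup I(\bar x)).
$$

A basic multiplier of $\bar x$ exists by Proposition 1(i), and for it we have $S\subseteq N_i$ for all these $i$. By (8), these functions $f_i$ are invariant under translations along $S$ within $\mathcal B$. The same is then true of $\Psi(\cdot,v)$.

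Choose a closed ball $\mathcal B'\subset\mathcal B$ centered at $\bar x$ on which the constraints outside $I(\bar x)$ are negative. Let $x^k$ minimize $\Psi(\cdot,v^k)$ over the compact set

$$
K=\mathcal F\cap\mathcal B'\cap(\bar x+S^\perp).
$$

The only minimizer of $\Psi(\cdot,\bar v)$ over $K$ is $\bar x$, so $x^k\to\bar x$. Orthogonal projection onto $\bar x+S^\perp$ maps $\mathcal F\cap\mathcal B'$ into $K$ without changing $\Psi$. Thus $x^k$ minimizes $\Psi(\cdot,v^k)$ over $\mathcal F\cap\mathcal B'$.

For large $k$, the point $x^k$ is interior to $\mathcal B'$, so convexity gives $x^k\in X(v^k)$. The CRCQ holds at $x^k$, which therefore has a basic multiplier. Pass to a subsequence on which the support is constant. ∎

We now fix an admissible sequence and consider only large $k$. The point $\bar x$ need not be in the relative interior of $X(\bar v)$.

Clearly $J\subseteq I(\bar x)$. By the CRCQ, the gradients $\nabla f_i(\bar x)$, $i\in J$, are linearly independent. Hence (4) shows that $\lambda^k$ converges to a basic multiplier $\bar\lambda$ of $\bar x$. From now on, $N$, $N_i$, and $P_i$ refer to this multiplier. Put

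$$
J_+=\operatorname{supp}\bar\lambda,\qquad J_0=J\setminus J_+,\qquad\bar J=J\cup\{0\},\qquad t_k=\|v^k-\bar v\|,
$$

$$
Z=\Big\{e\in\bigcap_{i\in\bar J}N_i:\ \nabla f_i(\bar x)^Te=0,\ i\in J\Big\}.
$$

By (4), $\nabla f_0(\bar x)$ is also orthogonal to $Z$.

Let $d^k$ be the orthogonal projection of $x^k-\bar x$ onto $Z^\perp$. By (8), for $i\in\bar J$ the functions $f_i$, $\nabla f_i$, and $\nabla^2f_i$ take the same values at $x^k$ and at $\bar x+d^k$. In particular,

$$
f_i(\bar x+d^k)=f_i(\bar x)=0\quad(i\in J),\qquad Ad^k=g(v^k)-g(\bar v)=O(t_k).
\tag{9}
$$

For $i\in\bar J$, define

$$
\delta_i^k=\nabla f_i(x^k)-\nabla f_i(\bar x)=\int_0^1\nabla^2f_i(\bar x+sd^k)d^k\,ds\ \in N_i^\perp.
$$

Subtracting the equations (4) at $v^k$ and $\bar v$ gives

$$
A^T\big(p(v^k)-p(\bar v)\big)=\sum_{i\in\bar J}\lambda_i^k\delta_i^k+\sum_{i\in J}(\lambda_i^k-\bar\lambda_i)\nabla f_i(\bar x).
\tag{10}
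$$

The next lemma bounds the motion of the primal solution, modulo $Z$, even though the multipliers that supply curvature may tend to zero at unrelated rates. Benko and Mehlitz [2] showed that bounds of this kind, known as inner calmness properties, drive the calculus of semismooth\* mappings. Here the bound is derived from the data.

**Lemma 3.** $\|d^k\|+\|\lambda^k-\bar\lambda\|=O(t_k)$.

*Proof.* Suppose that $\|d^k\|/t_k$ is unbounded. Along a subsequence, $t_k/\|d^k\|\to0$ and $d^k/\|d^k\|\to e$, a unit vector in $Z^\perp$. By (9), $Ae=0$ and $\nabla f_i(\bar x)^Te=0$ for $i\in J$. Multiplying (10) by $e$ therefore gives the exact identity

$$
\sum_{i\in\bar J}\lambda_i^k\,e^T\delta_i^k=0.
\tag{11}
$$

We have $\delta_i^k/\|d^k\|\to\nabla^2f_i(\bar x)e$. Dividing (11) by $\|d^k\|$ and taking the limit yields $e^TH(\bar x,\bar\lambda)e=0$. Thus $e\in N$.

Consider the terms of (11) separately. If $e\in N_i$, the $i$th term is exactly zero, because $\delta_i^k\in N_i^\perp$. If $e\notin N_i$, then $e^T\nabla^2f_i(\bar x)e>0$. Since $\lambda_i^k>0$, the $i$th term is then positive for large $k$. Hence (11) forces $e\in N_i$ for every $i\in\bar J$. This means that $e\in Z$, a contradiction.

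It follows that $d^k=O(t_k)$ and $\delta_i^k=O(t_k)$. Since $p$ is Lipschitz and the gradients indexed by $J$ are independent, (10) gives the bound on $\lambda^k-\bar\lambda$. ∎

**Lemma 4.** *There is a constant $C$ such that, for all large $k$ and all $e$ with $\nabla f_i(x^k)^Te=0$, $i\in J$,*

$$
\sum_{i\in\bar J}\lambda_i^k\|P_ie\|^2\le C\big(e^TH(x^k,\lambda^k)e+\|Ae\|^2\big).
\tag{12}
$$

*Proof.* For $x\in\mathcal B$, consider the positive semidefinite form

$$
Q_x(e)=\|Ae\|^2+e^TH(x,\bar\lambda)e+\sum_{i\in J_+}(\nabla f_i(x)^Te)^2.
$$

By Assumption 2 and (8), it vanishes on $N$, so $Q_x(e)=Q_x(P_0e)$. The kernel of $Q_{\bar x}$ is exactly $N$. By continuity, $\|P_0e\|^2\le CQ_x(e)$ for $x$ near $\bar x$. Since $H(x^k,\bar\lambda)\preceq2H(x^k,\lambda^k)$ for large $k$, this bounds $\|P_0e\|^2$ by the right side of (12), after enlarging $C$.

Similarly, the form $\|P_0e\|^2+e^T\nabla^2f_i(x)e$ vanishes on $N_i$ for $x\in\mathcal B$, and its kernel at $\bar x$ is exactly $N_i$. Hence

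$$
\|P_ie\|^2\le C\big(\|P_0e\|^2+e^T\nabla^2f_i(x^k)e\big).
$$

Multiply by the bounded numbers $\lambda_i^k$ and sum over $i\in\bar J$. ∎

## 4. Semismoothness of the gradient of $\eta$

### 4.1. The Jacobian and the Newton remainder

For $J\subseteq\hat I$, let $\varphi_J$ be the function (2) formed with only the constraints in $J$. When $\varphi_J$ is proper, let $g_J$ be the gradient of its regularization. By Rademacher's theorem and Proposition 1(iii), there is a null set $E$ with the following property. At every $v\notin E$, the mapping $g$ and all the $g_J$ are differentiable, and $\nabla g(v)=\nabla g_J(v)$ whenever $g(v)=g_J(v)$.

**Lemma 5.** *Along an admissible sequence, $\nabla g(v^k)=V(x^k,\lambda^k)$ for all large $k$ such that $v^k\notin E$.*

*Proof.* Consider the system consisting of (4) and the equations $f_i(x)=0$, $i\in J$. The unknowns are $x\in\mathcal B\cap(\bar x+Z^\perp)$ and $\lambda_J$, and the other multipliers are set to zero. By (8), both sides of (4) lie in $Z^\perp$, so the system is square. At $v=v^k$ it is solved by $(\bar x+d^k,\lambda^k_J)$. Its linearization there is (6) at $(x^k,\lambda^k)$, with $e\in Z^\perp$.

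This linearization is nonsingular. Indeed, let $(e,\mu)$ solve it for $h=0$. By (7) and (12), $e\in N_i$ for every $i\in\bar J$. By (8), $\nabla f_i(\bar x)^Te=\nabla f_i(x^k)^Te=0$ for $i\in J$. Thus $e\in Z\cap Z^\perp=\{0\}$, and then $\mu=0$.

The implicit function theorem gives a $C^1$ solution $(x(v),\lambda_J(v))$ near $v^k$, with $\lambda_J(v)>0$. It is a KKT pair for the subproblem with only the constraints in $J$. Lemma 1, applied to that subproblem, gives $g_J(v)=Ax(v)-a$. Therefore $g_J(v^k)=g(v^k)$ and $\nabla g_J(v^k)=V(x^k,\lambda^k)$. The definition of $E$ completes the proof. ∎

Let $\omega_k$ be the largest oscillation of the Hessians $\nabla^2f_i$, $i\in\bar J$, on the segment $[\bar x,\bar x+d^k]$. Then $\omega_k\to0$. If these Hessians are Hölder continuous with exponent $\rho$ near $\bar x$, Lemma 3 gives $\omega_k=O(t_k^\rho)$.

**Lemma 6.** *Along an admissible sequence,*

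$$
R^k:=g(v^k)-g(\bar v)-V(x^k,\lambda^k)(v^k-\bar v)=O(t_k^2+t_k\omega_k).
$$

*Proof.* We omit the index $k$. Fix a unit vector $h$, and let $(e,\mu)$ solve (6) at $(x,\lambda)$. All constants below are independent of $k$ and $h$.

By (7), $Ae$ and $e^THe$ are bounded. So is $He$, since $\|He\|^2\le\|H\|\,e^THe$. From (6), the independence of the gradients at $\bar x$, and Lemma 4, we obtain

$$
\|\mu\|\le C,\qquad\|P_0e\|\le C,\qquad\sqrt{\lambda_i}\,\|P_ie\|\le C\quad(i\in\bar J).
\tag{13}
$$

No bound on $e$ itself is available.

Write $\Delta p=p(v)-p(\bar v)$, so that $v-\bar v=\Delta p+M^{-1}Ad$. Since $V$ is symmetric and $Vh=Ae$,

$$
h^TR=(h-M^{-1}Ae)^TAd-e^TA^T\Delta p.
$$

Insert (6) into the first term and (10) into the second. Using $\nabla f_i(\bar x)^Te=-e^T\delta_i$ for $i\in J$, we get

$$
h^TR=\sum_{i\in J}\mu_i\nabla f_i(x)^Td+\sum_{i\in\bar J}\lambda_i\,e^T\big(\nabla^2f_i(x)d-\delta_i\big)+\sum_{i\in J}(\lambda_i-\bar\lambda_i)\,e^T\delta_i.
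\tag{14}
$$

By (9) and Taylor's formula at $\bar x+d$, we have $\nabla f_i(x)^Td=O(t^2)$ for $i\in J$. The first sum is therefore $O(t^2)$.

The vector $\nabla^2f_i(x)d-\delta_i$ lies in $N_i^\perp$ and has norm at most $\omega\|d\|$. By (13), the second sum is $O(t\omega)$.

In the third sum, the terms with $i\in J_+$ are $O(t^2)$, by Lemma 3 and because $e^T\delta_i=(P_0e)^T\delta_i$. The remaining terms add up to $e^Tq$, where

$$
q=\sum_{i\in J_0}\lambda_i\delta_i=O(t^2).
$$

A direct use of (13) would bound $e^Tq$ only by $O(t^{3/2})$. To do better we use (10) once more. Its left side lies in $N^\perp$. So do the vectors $\delta_i$ for $i\in J_+\cup\{0\}$ and $\nabla f_i(\bar x)$ for $i\in J_+$. Hence $\nu=(\lambda_i)_{i\in J_0}$ solves the linear system

$$
q+\sum_{i\in J_0}\nu_i\nabla f_i(\bar x)\in N^\perp,\qquad 0\le\nu_i\le\lambda_i\quad(i\in J_0).
\tag{15}
$$

The coefficient matrix of (15) does not depend on $k$, and $\nu=0$ violates the system by $O(\|q\|)$. By Proposition 1(ii), the system has a solution with $\|\nu\|=O(t^2)$.

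For this solution, let $r=q+\sum_{i\in J_0}\nu_i\nabla f_i(\bar x)$. Then $r\in N^\perp$, $r=O(t^2)$, and

$$
e^Tq=(P_0e)^Tr+\sum_{i\in J_0}\nu_i\,e^T\delta_i.
$$

The first term is $O(t^2)$ by (13). Since $\nu_i\le\lambda_i$,

$$
|\nu_i\,e^T\delta_i|\le\sqrt{\nu_i}\,\big(\sqrt{\lambda_i}\,\|P_ie\|\big)\,\|\delta_i\|=O(t^2).
$$

Thus $h^TR=O(t^2+t\omega)$ uniformly over unit vectors $h$. ∎

### 4.2. The main result

The critical cone of $(P_{\bar v})$ at $\bar x$ is

$$
\mathcal C=\{e\in\mathcal T:\nabla_x\Psi(\bar x,\bar v)^Te=0\},\qquad\text{where}\quad \mathcal T=\{e:\nabla f_i(\bar x)^Te\le0,\ i\in I(\bar x)\}.
$$

For any multiplier $\lambda$ of $\bar x$, it consists of those $e\in\mathcal T$ with $\nabla f_i(\bar x)^Te=0$ for all $i\in\operatorname{supp}\lambda$.

**Proposition 2 (main result).** *Let $f_0,\dots,f_\theta$ be convex and $C^2$. Suppose that $X(\bar v)\neq\emptyset$ and that Assumptions 1 and 2 hold at some $\bar x\in\operatorname{ri}X(\bar v)$. Then the following hold.*

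(i) *The mapping $g$ is directionally differentiable at $\bar v$. We have $g'(\bar v;h)=Ae$, where $e$ is any solution of*

$$
\min_{e\in\mathcal C}\ \tfrac12e^TH(\bar x,\lambda)e+\tfrac12\|Ae\|^2_{M^{-1}}-h^TAe
\tag{16}
$$

*and $\lambda$ is any multiplier of $\bar x$.*

(ii) *The mapping $g$ is semismooth at $\bar v$.*

(iii) *If the Hessians $\nabla^2f_i$, $i\in\{0\}\cup I(\bar x)$, are Hölder continuous near $\bar x$ with exponent $\rho\in(0,1]$, then $g$ is semismooth of order $\rho$ at $\bar v$. In particular, it is strongly semismooth if they are locally Lipschitz.*

*Proof.* (i) We first check that (16) does not depend on $\lambda$. This is a known consequence of the CRCQ (cf. [1]), and we include the short argument.

Let $\lambda$ and $\lambda'$ be multipliers of $\bar x$, and let $U$ be the union of their supports. Choose $U'\subseteq U$ so that $\{\nabla f_j(\bar x)\}_{j\in U'}$ is a basis of the span of $\{\nabla f_i(\bar x)\}_{i\in U}$. By the CRCQ, for $x$ near $\bar x$,

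$$
\sum_{i\in U}(\lambda_i-\lambda_i')\nabla f_i(x)=\sum_{j\in U'}c_j(x)\nabla f_j(x),
$$

where the $c_j$ are $C^1$ and $c_j(\bar x)=0$. Differentiate at $\bar x$ in a direction $e\in\mathcal C$ and multiply by $e$. Since $\nabla f_j(\bar x)^Te=0$ for $j\in U'$, this gives $e^TH(\bar x,\lambda)e=e^TH(\bar x,\lambda')e$. Moreover, all solutions of (16) have the same image $Ae$, because the objective is the sum of a convex function of $e$ and a strictly convex function of $Ae$.

By homogeneity we may assume $\|h\|=1$. Let $v^k=\bar v+t_kh$ with $t_k\downarrow0$. By Lemmas 2 and 3, a subsequence can be completed to an admissible sequence for which

$$
d^k/t_k\to\hat e,\qquad(\lambda^k-\bar\lambda)/t_k\to\mu.
$$

Here $\mu_i\ge0$ for $i\in J_0$. By (9), the difference quotients of $g$ converge to $A\hat e$. Dividing (9) and (10) by $t_k$ and passing to the limit shows that $e=\hat e$ satisfies

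$$
H(\bar x,\bar\lambda)e+\sum_{i\in J}\mu_i\nabla f_i(\bar x)=A^T(h-M^{-1}Ae),\qquad\nabla f_i(\bar x)^Te=0\quad(i\in J).
\tag{17}
$$

Convexity of the constraints gives $x^k-\bar x\in\mathcal T$. Hence $d^k/t_k$ lies in the polyhedral cone $\mathcal T+Z$, which is closed. We may therefore choose $e\in\mathcal T\cap(\hat e+Z)$. This vector satisfies (17), belongs to $\mathcal C$, and has $Ae=A\hat e$.

Since $\mu_i\ge0$ for $i\in J_0$, the relations (17) show that $e$ solves (16). Thus every sequence of difference quotients has a subsequence converging to the value stated in (i), and (i) follows.

(ii), (iii) We claim that, as $v\to\bar v$ with $v\notin E$,

$$
g(v)-g(\bar v)-\nabla g(v)(v-\bar v)=o(\|v-\bar v\|),
\tag{18}
$$

and that the left side is $O(\|v-\bar v\|^{1+\rho})$ under the hypothesis of (iii). Otherwise there would be a sequence $v^k\to\bar v$ outside $E$ such that the asserted estimate fails along every subsequence. By Lemma 2, some subsequence can be completed to an admissible sequence. Lemmas 5 and 6 then give a contradiction.

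A bound on the left side of (18) by $\varepsilon\|v-\bar v\|$, or by $C\|v-\bar v\|^{1+\rho}$, is preserved under limits and convex combinations of the Jacobians. By Proposition 1(iv), it extends to all $V\in\partial g(v)$ and all $v$ near $\bar v$. Together with (i), this proves (ii) and (iii). ∎

The global consequence is as follows.

**Proposition 3.** *Suppose that each of $f_0,\dots,f_\theta$ has constant Hessian kernel, that the CRCQ holds at every point of $\mathcal F$, and that $X(v)\ne\emptyset$ for every $v$. Then $g$ is semismooth on $\mathbb R^m$. It is strongly semismooth on $\mathbb R^m$ if the Hessians are locally Lipschitz.*

*In particular, $g$ is strongly semismooth for every convex quadratically constrained quadratic program for which $\varphi$ is proper and the CRCQ holds on $\mathcal F$.*

*Proof.* Apply Proposition 2, Remark 1, and Lemma 1(ii). ∎

*Remark 2.* Take a linear objective, and let each constraint be affine or have a positive definite Hessian. Proposition 3 applies when the active gradients are linearly independent and the subproblems are solvable, for instance when $\mathcal F$ is bounded. This is the mixed case raised in [17].

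Our results also contain the semismoothness conclusions of [17, Propositions 5 and 9], provided that the supremum in (2) is attained, as is used in the proof of [17, Proposition 4]. In the affine case, solvability follows from the second part of Lemma 1(ii). In the positive definite cases the maximizer in (2) is unique, so the first part applies.

Finally, take $f=0$, $a=0$, and $M=I$. Then $g$ is the metric projection onto the closure of $A\mathcal F$, so Proposition 3 also applies to projections onto linear images of $\mathcal F$.

### 4.3. Quadratic convergence of Newton's method

Lemma 6 concerns a matrix that can be computed from one KKT pair. It therefore applies directly to the iteration

$$
v^+=v-V(x,\lambda)^{-1}(Ax-a),\qquad(x,\lambda)\text{ any KKT pair of }(P_v).
\tag{19}
$$

This is a second-order method of multipliers. A method of this type for general, possibly nonconvex, problems is shown in [4] to converge superlinearly under linear independence and the strong second-order sufficient condition. For our class of convex problems, no second-order condition is needed.

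**Proposition 4.** *Suppose that $f_0,\dots,f_\theta$ have locally Lipschitz Hessians with constant kernels. Suppose also that the solution set $X^*$ of (1) is nonempty and bounded, and that at each of its points the rows of $A$ and the active gradients together are linearly independent. Then there is a minimizer $\bar v$ of $\eta$ such that (19) is well defined near $\bar v$ and satisfies $\|v^+-\bar v\|\le C\|v-\bar v\|^2$.*

*Proof.* The KKT conditions of (1) at some $x^*\in X^*$ give $\nabla_xL(x^*,\lambda^*)=A^T\bar v$ for some $\lambda^*$ and $\bar v$. By (4) and Lemma 1, $g(\bar v)=0$ and $X(\bar v)=X^*$.

Let $W$ be a bounded open neighborhood of $X^*$. For $v$ near $\bar v$, the minimizers of $\Psi(\cdot,v)$ over $\mathcal F\cap\operatorname{cl}W$ lie in $W$. By convexity, $\emptyset\ne X(v)\subset W$. Taking $W$ small, we see that the linear independence hypothesis holds uniformly on these sets $X(v)$. Each of their points therefore has a unique multiplier, and these multipliers are basic and bounded.

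It follows that any sequence of KKT pairs with $\bar v\ne v^k\to\bar v$ has a subsequence that is admissible for some $\bar x\in X^*$. Lemma 6 then gives, uniformly over the KKT pairs for $v$ near $\bar v$,

$$
\|g(v)-V(x,\lambda)(v-\bar v)\|\le C\|v-\bar v\|^2.
$$

By uniform linear independence, for each $h$ there is a vector $e'$, feasible in (5), with $Ae'=h$ and $\|e'\|\le C\|h\|$. The optimal value of (5) is $-\frac12h^TV(x,\lambda)h$. Testing (5) with a fixed small multiple of $e'$ gives $h^TV(x,\lambda)h\ge c\|h\|^2$ for some constant $c>0$. Thus the inverses in (19) exist and are bounded, and the estimate follows. ∎

## 5. Limits of the result

In all examples, $M=I$, $a=0$, and the objective is linear. We use one standard fact. Suppose that, at a KKT pair, the active gradients are independent, all active multipliers are positive, and $H+A^TM^{-1}A$ is positive definite on the feasible subspace of (5). Then the implicit function theorem shows that $g$ is $C^1$ near $v$, with $\nabla g(v)=V(x,\lambda)$.

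The first example shows that the piecewise smoothness proved in [17] does not extend to mixed constraints.

**Example 1.** Let $n=5$, $Ax=(x_1,x_2,x_3)$, $f(x)=x_5$, and $f_3(x)=-x_5$. Put

$$
f_i(x)=x_i+\tfrac12(x_1^2+x_2^2+x_3^2+x_5^2)+\tfrac12\big(x_4+(-1)^ix_3\big)^2,\qquad i=1,2.
$$

The Hessians of $f_1$ and $f_2$ are positive definite. The set $\mathcal F$ is compact, and $(-\frac12,-\frac12,0,0,\frac12)$ is a Slater point.

The active gradients are independent throughout $\mathcal F$. To see this, suppose that $\sum_{i\in I(x)}\alpha_i\nabla f_i(x)=0$, and set $\alpha_i=0$ for inactive $i$. We may assume that $s=\alpha_1+\alpha_2\ge0$. Components 1, 2, and 5 give

$$
\alpha_1=-sx_1,\qquad\alpha_2=-sx_2,\qquad\alpha_3=sx_5.
$$

These numbers are nonnegative on $\mathcal F$, so Slater's condition forces $\alpha=0$. By Proposition 3, $g$ is strongly semismooth.

Fix $\gamma>0$. For small $\tau>0$, let $\sigma$ be the smaller root of $\sigma-\sigma^2=\tau^2$, and put $\ell=\gamma\tau^2$. Then

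$$
x=(-\sigma,-\sigma,\tau,0,0),\qquad\lambda=(\ell,\ell,1)
$$

is a KKT pair for $v(\tau)=Ax+\ell(1-2\sigma,1-2\sigma,4\tau)$, which tends to $0$ with $\tau$. The mapping $g$ is $C^1$ near $v(\tau)$.

Take $h=(1,-1,0)$. The constraints of (5) are $e_5=0$ and

$$
(1-\sigma)e_1-\sigma e_2+2\tau e_3-\tau e_4=0,\qquad-\sigma e_1+(1-\sigma)e_2+2\tau e_3+\tau e_4=0.
$$

On this subspace, $\frac12e^THe=\ell(e_1^2+e_2^2+2e_3^2+e_4^2)$. Problem (5) is invariant under $(e_1,e_2,e_3)\mapsto(-e_2,-e_1,-e_3)$, so its unique solution has the form $(\beta,-\beta,0,\beta/\tau,0)$. Minimizing $\ell\beta^2(2+\tau^{-2})+\beta^2-2\beta$ gives

$$
\nabla g(v(\tau))h=\frac{h}{1+\gamma+2\gamma\tau^2}\ \longrightarrow\ \frac h{1+\gamma}\qquad(\tau\downarrow0).
$$

Since $\gamma>0$ is arbitrary, the Jacobians of $g$ have a continuum of limits at $0$. A piecewise $C^1$ mapping has only finitely many such limits [9, section 4.6]. Hence $g$ is not piecewise $C^1$ near $0$.

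The next example shows that Assumption 2 cannot be omitted or replaced by strict convexity. Its mechanism is Kiselman's [14]: partial minimization of a $C^\infty$ convex function can produce a discontinuous second derivative.

**Example 2.** Define $\kappa\in C^\infty(\mathbb R)$ by $\kappa(0)=\kappa'(0)=0$ and

$$
\kappa''(z)=e^{-1/|z|}\sin^2(1/z)+e^{-1/z^2}\qquad(z\ne0).
$$

At $z_j=1/(j\pi)$ we have $\kappa''(z_j)=e^{-j^2\pi^2}$. Integration over $[z_{j+1},z_j]$ gives $\kappa'(z_j)\ge e^{-(j+1)\pi}/(2\pi(j+1)^2)$. Hence $\kappa''(z_j)/\kappa'(z_j)\to0$.

Put $b(z)=1-z+2z^2$ and $\chi_0(y,z)=y^2b(z)+\kappa(z)$. Then

$$
\det\nabla^2\chi_0=y^2\big(8b-4(b')^2\big)+2b\kappa''.
$$

Thus, for some $r>0$, the Hessian of $\chi_0$ is positive definite at all $u=(y,z)$ with $0<\|u\|\le4r$.

Let $\xi$ be a smooth cutoff function, equal to $1$ for $\|u\|\le3r$ and to $0$ for $\|u\|\ge4r$. Let $\vartheta$ be a smooth convex function on $\mathbb R$ that vanishes on $(-\infty,r^2]$ and has a positive derivative on $(r^2,\infty)$. For a large constant $K$, the function

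$$
\chi(u)=\xi(u)\chi_0(u)+K\vartheta(\|u\|^2)
$$

has a positive definite Hessian at every $u\neq0$. It agrees with $\chi_0$ near $0$, and $0$ is its unique minimizer.

Now take $x=(y,z,s)$, $Ax=y$, $f(x)=s$, and the single constraint

$$
f_1(x)=\chi(y,z)+s^2-1\le0.
$$

This constraint is $C^\infty$ and strictly convex. The set $\mathcal F$ is compact, and $\nabla f_1\ne0$ on its boundary. Put $\psi(y)=\min_z\chi(y,z)$ and $\Phi(y)=-\sqrt{1-\psi(y)}$. Then $g(v)$ minimizes $\Phi(y)-vy+y^2/2$, and $g(0)=0$.

For small $y>0$, the minimizing $z$ solves $\kappa'(z)=y^2(1-4z)$, and

$$
\psi'(y)=2yb(z),\qquad\psi''(y)=2b(z)-\frac{4y^2b'(z)^2}{4y^2+\kappa''(z)}.
$$

Let $y_j>0$ correspond to $z_j$. Then $y_j\to0$ and $\kappa''(z_j)/y_j^2\to0$, so $\psi'(y_j)/y_j\to2$ and $\psi''(y_j)\to1$. It follows that $\Phi'(y_j)/y_j\to1$ and $\Phi''(y_j)\to\frac12$. At $v_j=y_j+\Phi'(y_j)$ we obtain

$$
g(v_j)/v_j\to\tfrac12,\qquad g'(v_j)\to\tfrac23.
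$$

Therefore $g$ is not semismooth at $0$.

The last example shows that the CRCQ cannot be replaced by Slater's condition, either for semismoothness or for its order. In both parts, all data functions have constant Hessian kernel and Slater's condition holds.

**Example 3.** (a) Let $w(y)=e^{-1/y^2}\sin(1/y)$, with $w(0)=0$. Choose $\varepsilon>0$ with $\varepsilon\sup|w''|<2$. Take $x=(y,s)$, $Ax=y$, $f(x)=s$, and the two constraints

$$
y^2+s^2-1\pm\varepsilon w(y)\le0.
$$

Both are $C^\infty$ with positive definite Hessians. Here $g(v)$ minimizes $\Phi(y)-vy+y^2/2$, where $\Phi(y)=-\sqrt{1-y^2-\varepsilon|w(y)|}$, and $g(0)=0$.

At $y_j=1/(j\pi)$, the set $\partial\Phi(y_j)$ is a nondegenerate interval with midpoint $y_j/\sqrt{1-y_j^2}$. Hence $g$ is constant near $v_j=y_j+y_j/\sqrt{1-y_j^2}$. Thus $g'(v_j)=0$, whereas $g(v_j)/v_j\to\frac12$. The mapping $g$ is not semismooth at $0$.

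(b) This part is in the spirit of the conic examples in [5]. Take $x=(y,s)\in\mathbb R^3\times\mathbb R$, $Ax=y$, and $f(x)=s$. Impose the three convex quadratic constraints $\|y\|^2+q_i(y)-s\le0$, where

$$
q_1=0,\qquad q_2=\tfrac12(y_3-y_1^2),\qquad q_3=\tfrac12(y_2^2-y_1y_3).
$$

All $q_i$ vanish at $y(\tau)=(\tau^2,\tau^3,\tau^4)$. The multiplier $(\frac13,\frac13,\frac13)$ shows that $g(v(\tau))=y(\tau)$ for

$$
v(\tau)=3y(\tau)+\tfrac13(\nabla q_2+\nabla q_3)(y(\tau)).
$$

Note that $\|v(\tau)-v(0)\|=O(\tau^2)$.

For $\tau>0$, the active gradients are independent and $g$ is $C^1$ near $v(\tau)$. The range of $\nabla g(v(\tau))$ lies in the line spanned by $(2,3\tau,4\tau^2)$. The distance from $y(\tau)-y(0)$ to this line is asymptotic to $\tau^3/2$. Therefore $g$ is not semismooth of any order greater than $\frac12$ at $v(0)$.

## 6. Conclusion

We have shown that the gradient of the regularized Lagrangian-dual function is semismooth under three conditions: solvability of the subproblem, the CRCQ, and persistence of the flat directions specified in Assumption 2. It is strongly semismooth if the Hessians are also locally Lipschitz. This covers mixtures of affine constraints and constraints with positive definite Hessians, for which the gradient need not be piecewise smooth. Neither Assumption 1 nor Assumption 2 can be omitted, but they are not necessary in each individual problem, as the theory for tame data shows. It would be of interest to find one condition on the data that covers both the tame case and Assumption 2.
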